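# Early-Stopped Accelerated Mirror Descent: The Offset Condition in the Optimal Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaškevičius, Kanade and Rebeschini showed that mirror descent on the unregularized squared loss satisfies the offset condition, up to an error $\varepsilon$, within about $LD/\varepsilon$ iterations. Here $L$ is the ratio of smoothness to strong convexity, and $D$ is the Bregman divergence between a reference point and the initialization. Their stopping time depends on the unknown reference point, and they left acceleration open. We reduce the number of iterations to $O(\sqrt{LD/\varepsilon})$ for every strongly convex mirror map, which is optimal among gradient-span methods. For any offset constant below one, an averaged accelerated mirror descent attains this bound. It also admits a stopping rule that needs only an upper bound on $D$. A second method, with a fixed horizon, attains the offset constant one without a logarithmic loss. We deduce excess risk bounds for computable stopping times in random and fixed design.

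## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be an i.i.d. sample from an unknown distribution $P$. The risk and the empirical risk of a predictor $g$ are
$$R(g)=\mathbb E(g(X)-Y)^2,\qquad R_n(g)=\frac1n\sum_{i=1}^n(g(x_i)-y_i)^2 .$$
We consider families $\{g_\alpha:\alpha\in\mathbb R^m\}$ with $g_\alpha(x_i)=(Z\alpha)_i$ for some $Z\in\mathbb R^{n\times m}$, and abbreviate $R_n(g_\alpha)$ to $R_n(\alpha)$. The aim is to compete with a reference predictor $g_{\alpha'}$ without assuming that the model is well specified.

Early stopping does this by running an optimization method on $R_n$ for a limited time. Vaškevičius, Kanade and Rebeschini [1] showed that a suitably stopped mirror descent iterate obeys localized excess risk bounds, whatever the mirror map. They listed the extension to accelerated methods as an open direction.

We give that extension under the hypotheses of their discrete-time theorem. We also remove two other features of that theorem: a noise-dependent enlargement of the set containing the estimator, and the dependence of the stopping time on $\alpha'$.

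### 1.1 Background

Write $|v|=\|Zv\|_2/\sqrt n$, so that $|\alpha-\alpha'|$ is the empirical $L_2$ distance between $g_\alpha$ and $g_{\alpha'}$. Expanding the quadratic $R_n$ around $w$ gives
$$\langle\nabla R_n(w),v-u\rangle=R_n(v)-R_n(u)+|u-w|^2-|v-w|^2. \tag{1}$$

**Offset Rademacher complexities.** Define
$$\Delta_c(\alpha,\alpha')=R_n(\alpha)-R_n(\alpha')+c\,|\alpha-\alpha'|^2 .$$
An estimator $\widehat\alpha$ satisfies the *offset condition* with constant $c>0$ and error $\varepsilon$ if $\Delta_c(\widehat\alpha,\alpha')\le\varepsilon$ almost surely. By (1), $\Delta_1(\alpha,\alpha')=\langle\nabla R_n(\alpha),\alpha-\alpha'\rangle$, which is [1, Lemma 1].

For independent random signs $\sigma_i$, let
$$\mathfrak R_n(\mathcal G,c)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\big(2\sigma_ig(x_i)-cg(x_i)^2\big).$$
We use the following result of Liang, Rakhlin and Sridharan [2, Theorem 3], in the form given in [1, Section 1.1 and Appendix A]. Suppose that $g_{\widehat\alpha}$ takes values in a fixed class $\mathcal G$ and satisfies the offset condition with respect to a fixed $g_{\alpha'}$. Suppose also that all these functions are bounded by $B$ and that $Y$ is bounded by $M$. Then
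$$\mathbb ER(g_{\widehat\alpha})-R(g_{\alpha'})\le c_1\,\mathbb E\,\mathfrak R_n(\mathcal G-g_{\alpha'},c_2)+\varepsilon, \tag{2}$$
where $c_1,c_2>0$ depend only on $c,B,M$. Exponential-tail versions appear in [3]. To use (2), one must prove the offset condition and confine the estimator to a small class.

**Mirror descent.** Throughout, $\psi$ is differentiable on an open convex set $\mathcal D\subseteq\mathbb R^m$, and $\nabla\psi$ maps $\mathcal D$ onto $\mathbb R^m$. Its Bregman divergence is $D_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$. As in [1, Theorem 2], $\psi$ is $\rho$-strongly convex and $R_n$ is $\beta$-smooth in some norm:
$$D_\psi(u,v)\ge\tfrac\rho2\|u-v\|^2,\qquad D_{R_n}(u,v)\le\tfrac\beta2\|u-v\|^2 .$$
Put $L=\beta/\rho$. Since $D_{R_n}(u,v)=|u-v|^2$, we have
$$|u-v|^2\le L\,D_\psi(u,v). \tag{3}$$
The map $\nabla\psi$ is a continuous bijection with a Lipschitz inverse. For an initialization $\alpha_0\in\mathcal D$ and a reference point $\alpha'\in\mathcal D$, write
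$$\Omega(\alpha)=D_\psi(\alpha,\alpha_0),\qquad D=\Omega(\alpha'),\qquad \mathcal B(r)=\{\alpha\in\mathcal D:D_\psi(\alpha',\alpha)\le r\}.$$
The function $\Omega$ is convex and has the same Bregman divergence as $\psi$. The ball $\mathcal B(r)$ is centered at the unknown $\alpha'$ and need not be convex.

Mirror descent is the recursion $\nabla\psi(\alpha_{t+1})=\nabla\psi(\alpha_t)-\eta\nabla R_n(\alpha_t)$. For $\eta\le1/L$, [1, Theorem 2] gives a time
$$t^\star\le\frac{D+\eta R_n(\alpha')}{\eta\varepsilon}$$
such that $\Delta_1(\alpha_{t^\star},\alpha')\le\varepsilon$, and $\alpha_t\in\mathcal B(D+\eta R_n(\alpha'))$ for all $t\le t^\star$.

## 2 Summary of Techniques and Main Results

Inserting (1) into the usual proof of acceleration bounds the empirical risk of the *last* iterate plus the squared distance to $\alpha'$ *averaged over earlier* iterates. This is not the offset condition, which needs both terms at the same point. The terms cannot be bounded separately, because $R_n(\alpha)-R_n(\alpha')$ may be large and negative.

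We weaken the momentum by a constant factor $\gamma$. The proof then controls a mixture of empirical risks, with mass $1-\gamma$ spread over the path and mass $\gamma$ on its endpoint. We output the mean of this mixture. The gap in Jensen's inequality, computed below, pays for moving the distance term to that mean.

**Lemma 1.** *Let $a_1,\dots,a_k>0$ have sum $A$, let $\gamma\in(0,1)$, and let $v_1,\dots,v_k\in\mathbb R^m$. Put $\bar v=A^{-1}\sum_ja_jv_j$ and $\alpha=(1-\gamma)\bar v+\gamma v_k$. Then*
$$(1-\gamma)\sum_ja_jR_n(v_j)+\gamma AR_n(v_k)=AR_n(\alpha)+(1-\gamma)\sum_ja_j|v_j-\alpha|^2+\frac{(1-\gamma)^2}{\gamma}A|\bar v-\alpha|^2 .$$

*Proof.* Substitute $R_n(v)=R_n(\alpha)+\langle\nabla R_n(\alpha),v-\alpha\rangle+|v-\alpha|^2$ on the left. The linear terms cancel, and $\gamma(v_k-\alpha)=(1-\gamma)(\alpha-\bar v)$. ∎

A double sum over gradients and iterates then bounds the observable quantity $\Omega$ along the path, which gives a computable stopping rule. To reach $c=1$ we use a different method, whose last dual iterate is a multiple of the last gradient alone.

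**Summary of contributions.** In the table, $r$ is a given upper bound on $D$, and $\nu>0$ is a free parameter. The first row uses $\eta=1/L$.

| Result | Order of gradient evaluations | Offset constant | Estimator lies in | Uses $\alpha'$? |
|---|---|---|---|---|
| [1, Theorem 2] | $(LD+R_n(\alpha'))/\varepsilon$ | $1$ | $\mathcal B(D+R_n(\alpha')/L)$ | yes |
| Theorem 1, part 1 | $(1-c)^{-1}\sqrt{LD/\varepsilon}$ | any $c<1$ | $\operatorname{conv}\mathcal B(D)$ | yes |
| Theorem 1, part 2, with $c=1/2$ | $\sqrt{Lr/\varepsilon}$ | $1/4$ | $\{\Omega\le7r\}$ | no |
| Theorem 2, part 1 | $\sqrt{(3+\nu)LD/\varepsilon}$ | $1$ | $\mathcal B((1+3/\nu)D)$ | yes |
| Theorem 2, part 2 | $\sqrt{Lr/\varepsilon}$ | $1$ | $\{\Omega\le6r\}$ | no |

Theorem 1 is early stopping in the strict sense: it follows a single path, with no penalty, projection or horizon. The method of Theorem 2 fixes its horizon and shrinks the dual iterate towards the initialization, which acts like a penalty. For $\nu>0$ its mirror step is implicit. Proposition 1 shows that the square-root order is optimal and that the algorithm of [1] does not attain it.

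### 2.1 Comparison with Related Work

The closest results concern unaccelerated mirror descent, and their iteration counts scale as $1/\varepsilon$. The journal version [4] of [1] treats strongly convex losses. Wegel, Kur and Rebeschini [5] obtain sharp fixed-design bounds through local Gaussian widths. They assume that $\sqrt\psi$ is convex and stop at a time that depends on the truth. Paik, Zhou, Telgarsky and Tibshirani [6] bound $\Delta_0$ at every iteration and derive rates of order $n^{-1/2}$ at deterministic times. Schölpple, Liu and Steinwart [7] bound the norm of the iterates by that of a comparator, under an additional condition on $\psi$. They also use fractional steps to obtain a continuous path, as we do.

Statistical guarantees for accelerated least squares are known in Hilbert geometry, by spectral arguments [8, 9]. Accelerated iterative regularization with a general strongly convex regularizer has been studied for deterministic inverse problems [10]. We know of no earlier offset inequality for early-stopped accelerated mirror descent with a general mirror map.

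The recursion in Theorem 1 is that of Auslender and Teboulle [11] and Tseng [12], with extra damping as in [13]. What is new is the pair of inequalities for its averaged mirror iterates. One could instead run an accelerated method under the explicit constraint $\Omega\le r$, since approximate constrained minimizers satisfy the offset condition with $c=1/2$. That route requires constrained steps and a separate run for each radius.

Theorem 2 is related to methods that make gradients small. Adding a penalty and solving to high accuracy loses a logarithmic factor [14]. Kim and Fessler [15] made it possible to remove that factor in Euclidean space, and Kim et al. [16] gave a mirror version that controls $\psi^*(\nabla f)$ in unconstrained problems. We borrow from these works the idea of comparing every iterate with the final one. Our time-symmetric schedule also resembles that of the Euclidean method in [17]. Our criterion is different: we bound $\langle\nabla f(\alpha),\alpha-\alpha'\rangle$ for all $\alpha'$ at once, even when $\nabla f(\alpha)$ is large.

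## 3 Main Results

Fix $c\in(0,1)$ and put $\gamma=(1-c)/(1+c)$, so that $c=(1-\gamma)/(1+\gamma)$. Given step-sizes $a_k>0$, set
$$A_0=0,\qquad A_k=A_{k-1}+a_k,\qquad s_k=\frac{a_k}{a_k+\gamma A_{k-1}} .$$
Starting from $z_0=v_0=\alpha_0$, define
$$\begin{aligned}
w_k&=(1-s_k)v_{k-1}+s_kz_{k-1}, &\qquad \nabla\psi(z_k)&=\nabla\psi(z_{k-1})-a_k\nabla R_n(w_k),\\
v_k&=(1-s_k)v_{k-1}+s_kz_k, & \alpha_k&=\frac1{A_k}\sum_{j=1}^ka_jz_j .
\end{aligned} \tag{4}$$
We take $a_k=\eta k$. For real $t\in(k-1,k]$, we define $(\alpha_t,z_t,A_t)$ by running $k$ steps with the last step-size shortened to $\eta k(t-k+1)$. Computing $\alpha_t$ therefore takes $\lceil t\rceil$ gradients.

The path is continuous on $[0,\infty)$. Indeed, the last query point stays on a fixed segment, so $z_t\to z_{k-1}$ and $\alpha_t\to\alpha_{k-1}$ as $t\downarrow k-1$. Also, $A_t$ is the piecewise linear interpolant of the convex function $\eta t(t+1)/2$, so $A_t\ge\eta t^2/2$.

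**Theorem 1.** *Let $0<\eta\le\gamma^2/(2L)$ and $\Gamma=1+1/(\gamma c)$. For all $t\ge0$ and all $\alpha'\in\mathcal D$,*
$$A_t\,\Delta_c(\alpha_t,\alpha')\le D_\psi(\alpha',\alpha_0)-D_\psi(\alpha',z_t), \tag{5}$$
$$A_t\,\Delta_{c^2}(\alpha_t,\alpha')\le\gamma c\,\big(\Gamma\,\Omega(\alpha')-\Omega(\alpha_t)\big). \tag{6}$$
*Consequently, the following hold for every $\varepsilon>0$.*

1. *For every $\alpha'$ there is a time $t^\star\le\sqrt{2D/(\eta\varepsilon)}$ with $\Delta_c(\alpha_{t^\star},\alpha')\le\varepsilon$. For all $t\le t^\star$, we have $z_t\in\mathcal B(D)$ and $\alpha_t\in\operatorname{conv}\mathcal B(D)$.*

2. *Given $r>0$, let $T=\big\lceil\sqrt{2(1+\gamma c)r/(\eta\varepsilon)}\,\big\rceil$. If $\Omega(\alpha_k)<\Gamma r$ for all integers $k\le T$, put $\widehat t=T$. Otherwise, let $k$ be the first integer at which this fails, and let $\widehat t$ be the smallest solution of $\Omega(\alpha_t)=\Gamma r$ in $(k-1,k]$. Then*
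$$\Omega(\alpha_{\widehat t})\le\Gamma r\qquad\text{and}\qquad\sup_{\alpha':\,\Omega(\alpha')\le r}\Delta_{c^2}(\alpha_{\widehat t},\alpha')\le\varepsilon .$$

For example, $c=1/2$ and $\eta=1/(18L)$ give
$$\gamma c=\tfrac16,\qquad\Gamma=7,\qquad t^\star\le6\sqrt{LD/\varepsilon},\qquad T=\big\lceil\sqrt{42Lr/\varepsilon}\,\big\rceil .$$
Solving for $\widehat t$ needs only one extra gradient, because $\nabla R_n$ is affine and the candidate query points lie on a line. An exact solution is not essential: by (6), any $t$ with $\Omega(\alpha_t)\ge\Gamma r$ gives the offset condition with error zero.

The proof uses two lemmas. Both hold for arbitrary step-sizes satisfying
$$La_js_j\le\gamma\qquad(j=1,\dots,k). \tag{7}$$
We fix $\alpha'$ and write
$$\widetilde R(v)=R_n(v)-R_n(\alpha'),\qquad J_k=\sum_{j=1}^ka_j|w_j-\alpha_k|^2 .$$

**Lemma 2.** *Under (7),*
$$\Omega(\alpha')-D_\psi(\alpha',z_k)-A_k\widetilde R(\alpha_k)\ \ge\ c\,\max\{A_k|\alpha_k-\alpha'|^2,\ J_k\}.$$

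*Proof.* The three-point identity for Bregman divergences and (4) give
$$D_\psi(\alpha',z_{j-1})-D_\psi(\alpha',z_j)=a_j\langle\nabla R_n(w_j),z_j-\alpha'\rangle+D_\psi(z_j,z_{j-1}). \tag{8}$$
By the definition of $s_j$,
$$a_jz_j=a_jv_j+\gamma A_{j-1}(v_j-v_{j-1})=(1-\gamma)a_jv_j+\gamma(A_jv_j-A_{j-1}v_{j-1}). \tag{9}$$
Use the first equality in (9), and apply (1) at $w=w_j$ to $v_j-\alpha'$ and to $v_j-v_{j-1}$. After dropping the nonnegative term $\gamma A_{j-1}|v_{j-1}-w_j|^2$, we obtain
$$\begin{aligned}
a_j\langle\nabla R_n(w_j),z_j-\alpha'\rangle\ge{}&(1-\gamma)a_j\widetilde R(v_j)+\gamma\big(A_j\widetilde R(v_j)-A_{j-1}\widetilde R(v_{j-1})\big)\\
&+a_j|\alpha'-w_j|^2-\frac{a_j}{s_j}|w_j-v_j|^2 .
\end{aligned}$$
Let $K=(1-\gamma)/\gamma$. Since $v_j-w_j=s_j(z_j-z_{j-1})$ and $s_j\le1$, inequalities (3) and (7) give
$$D_\psi(z_j,z_{j-1})\ge\frac{|w_j-v_j|^2}{Ls_j^2}\ge\frac{a_j}{\gamma s_j}|w_j-v_j|^2\ge\Big(\frac{a_j}{s_j}+Ka_j\Big)|w_j-v_j|^2 .$$

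Let $\bar v$ and $\bar w$ be the averages of the $v_j$ and the $w_j$ with weights $a_j/A_k$. Summing (9) shows that $\alpha_k=(1-\gamma)\bar v+\gamma v_k$. Now sum (8) over $j\le k$ and apply Lemma 1. The left-hand side of Lemma 2 is then at least
$$S=\sum_{j=1}^ka_j\Big(|\alpha'-w_j|^2+K|w_j-v_j|^2+(1-\gamma)|v_j-\alpha_k|^2\Big)+\frac{(1-\gamma)^2}{\gamma}A_k|\bar v-\alpha_k|^2 .$$

We bound $S$ in two ways, using the Cauchy–Schwarz inequality
$$\sum_i\lambda_i|u_i|^2\ge\frac{|\sum_iu_i|^2}{\sum_i\lambda_i^{-1}}\qquad(\lambda_i>0).$$
First, $1/K+1/(1-\gamma)=1/c$, so the second and third terms in the sum give $S\ge cJ_k$. Second, Jensen's inequality and $(1-\gamma)+(1-\gamma)^2/\gamma=K$ give
$$S/A_k\ge|\alpha'-\bar w|^2+K|\bar w-\bar v|^2+K|\bar v-\alpha_k|^2\ge c\,|\alpha'-\alpha_k|^2,$$
where the last step uses $1+2/K=1/c$. ∎

The next lemma bounds the divergence from the initialization. It needs no comparison between $\psi$ and a squared norm from above.

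**Lemma 3.** *Under (7), $\ \Omega(\alpha_k)\le2\Omega(\alpha')-A_k\widetilde R(\alpha_k)+J_k$.*

*Proof.* For $1\le i,j\le k$, let $C_{ij}=a_ia_j\langle\nabla R_n(w_i),z_j-\alpha'\rangle$. Put $Q=\sum_ia_i|\alpha'-w_i|^2$. Summing over $j$ first and using (1),
$$\sum_{i,j}C_{ij}=A_k\sum_ia_i\langle\nabla R_n(w_i),\alpha_k-\alpha'\rangle=A_k\big(A_k\widetilde R(\alpha_k)+Q-J_k\big). \tag{10}$$
We bound the pairs $i\le j$ and $i>j$ separately.

By (4), $\nabla\Omega(z_j)=-\sum_{i\le j}a_i\nabla R_n(w_i)$. Convexity of $\Omega$, used twice, gives
$$\sum_{i\le j}C_{ij}=\sum_ja_j\langle\nabla\Omega(z_j),\alpha'-z_j\rangle\le\sum_ja_j\big(\Omega(\alpha')-\Omega(z_j)\big)\le A_k\big(\Omega(\alpha')-\Omega(\alpha_k)\big).$$

For fixed $i\ge2$, Lemma 2 gives $A_{i-1}\widetilde R(\alpha_{i-1})\le\Omega(\alpha')$. Hence, by (1),
$$\sum_{j<i}C_{ij}=a_iA_{i-1}\langle\nabla R_n(w_i),\alpha_{i-1}-\alpha'\rangle\le a_i\big(\Omega(\alpha')+A_k|\alpha'-w_i|^2\big).$$
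The final bound also holds for $i=1$, where the sum is empty. Thus $\sum_{i>j}C_{ij}\le A_k(\Omega(\alpha')+Q)$.

Insert both bounds into (10), divide by $A_k$, and cancel $Q$. ∎

*Proof of Theorem 1.* For $a_j=\eta j$,
$$a_js_j=\frac{\eta j}{1+\gamma(j-1)/2}\le\frac{2\eta}{\gamma}\le\frac\gamma L .$$
Shortening the last step only decreases $a_js_j$. So (7) holds, and both lemmas apply at every real $t>0$. The case $t=0$ is trivial. Lemma 2 gives (5).

Put $U=\Omega(\alpha')-A_t\widetilde R(\alpha_t)$. Lemma 2 gives $U\ge cA_t|\alpha_t-\alpha'|^2$ and $U\ge cJ_t$. By Lemma 3,
$$\Omega(\alpha_t)-\Omega(\alpha')\le U+J_t\le\frac{1+c}{c}\,U .$$
Therefore
$$U=cU+(1-c)U\ge c^2A_t|\alpha_t-\alpha'|^2+\gamma c\big(\Omega(\alpha_t)-\Omega(\alpha')\big),$$
which rearranges to (6).

For part 1, let $t^\star$ be the first time at which $\Delta_c(\alpha_t,\alpha')\le\varepsilon$. If $D=0$, then $\alpha'=\alpha_0$ and $t^\star=0$. Otherwise (5) and $A_t\ge\eta t^2/2$ give the bound on $t^\star$. The inclusions are trivial if $t^\star=0$. If $t^\star>0$, continuity gives $\Delta_c(\alpha_t,\alpha')\ge\varepsilon$ on $[0,t^\star]$, so $z_t\in\mathcal B(D)$ there by (5). Finally, $\alpha_t$ is a convex combination of points $z_s$ with $s\le t$.

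For part 2, $\widehat t$ exists by continuity, and $\Omega(\alpha_{\widehat t})\le\Gamma r$ by construction. If equality holds, the right-hand side of (6) is nonpositive whenever $\Omega(\alpha')\le r$. Otherwise $\widehat t=T$, and (6) gives $\Delta_{c^2}(\alpha_T,\alpha')\le(1+\gamma c)r/A_T\le\varepsilon$. ∎

We now turn to the constant $c=1$ and to the Bregman ball itself, without a convex hull. The argument applies to any differentiable, convex and $\beta$-smooth $f:\mathbb R^m\to\mathbb R$.

Fix a horizon $N\ge1$ and parameters $h,\nu\ge0$. The parameter $h$ plays the role of the elapsed time $\eta t$ of mirror descent. Put
$$\tau_k=\sin^2\frac{\pi k}{2N},\quad d_k=\tau_k-\tau_{k-1},\quad s_k=\frac{d_k}{\tau_k},\quad q_k=\frac{d_k}{1-\tau_{k-1}},\quad \mu_k=1+\tfrac32\tau_k .$$
Starting from $z_0=v_0=\alpha_0$ and $\theta_0=0$, define, for $k=1,\dots,N$,
$$\begin{aligned}
w_k&=(1-s_k)v_{k-1}+s_kz_{k-1}, &\qquad G_k&=h\nabla f(w_k)+\nu\nabla\Omega(v_k),\\
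v_k&=(1-s_k)v_{k-1}+s_kz_k, & \mu_k\nabla\Omega(z_k)&=\theta_k=(1-q_k)\theta_{k-1}-q_kG_k .
\end{aligned} \tag{11}$$
The output is $\alpha(h)=v_N$, and it costs $N$ gradients of $f$.

For $\nu=0$, each iteration is an explicit mirror step. For $\nu>0$, the point $z_k$ solves an equation that needs no further access to $f$. For separable $\psi$, this equation splits into scalar ones. Appendix A shows that (11) is well defined, that $\alpha(h)$ is continuous in $h$, and that $\alpha(0)=\alpha_0$.

**Theorem 2.** *If $N\ge5\sqrt{Lh}$, then for all $\alpha'\in\mathcal D$,*
$$h\,\langle\nabla f(\alpha(h)),\alpha(h)-\alpha'\rangle\le(3+\nu)\,\Omega(\alpha')-(1+\nu)\,\Omega(\alpha(h))-\nu D_\psi(\alpha',\alpha(h)). \tag{12}$$
*Consequently, the following hold for $f=R_n$ and every $\varepsilon>0$.*

1. *Fix $\alpha'$, $\nu>0$ and $N\ge5\sqrt{(3+\nu)LD/\varepsilon}$. There is $h^\star\le(3+\nu)D/\varepsilon$ with $\Delta_1(\alpha(h^\star),\alpha')\le\varepsilon$. For all $h\le h^\star$,*
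$$D_\psi(\alpha',\alpha(h))+D_\psi(\alpha(h),\alpha_0)\le(1+3/\nu)\,D_\psi(\alpha',\alpha_0).$$

2. *Given $r>0$, runs with $\nu=0$ that use at most $1+60\sqrt{Lr/\varepsilon}$ gradients in total produce a point $\widehat\alpha$ with*
$$\Omega(\widehat\alpha)\le6r\qquad\text{and}\qquad\sup_{\alpha':\,\Omega(\alpha')\le r}\Delta_1(\widehat\alpha,\alpha')\le\varepsilon .$$

The inner product in (12) equals $f(\alpha(h))-f(\alpha')+D_f(\alpha',\alpha(h))$. Thus (12) is also an offset inequality for every smooth loss that is strongly convex in the prediction. If $\Omega\le r$ on $\mathcal D$, then (12) with $\nu=0$ and $h=N^2/(25L)$ bounds the Frank–Wolfe gap $\sup_{\alpha'\in\mathcal D}\langle\nabla f(v_N),v_N-\alpha'\rangle$ by $75Lr/N^2$.

The proof needs one estimate on the schedule.

**Lemma 4.** *If $N\ge5\sqrt{Lh}$, then $Lh\,d_k^2\le\tau_k(1-\tau_k)$ for $1\le k<N$, and $Lh\,d_N\le1/9$.*

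*Proof.* Let $\phi=\pi/(2N)$, so that $9Lh\phi^2\le9\pi^2/100<1$. The second claim follows from $d_N=\sin^2\phi\le\phi^2$.

For $k<N$, put $x=\pi-2k\phi\in[2\phi,\pi-2\phi]$. Then $d_k=\sin\phi\,\sin(x+\phi)$ and $\tau_k(1-\tau_k)=\frac14\sin^2x$. Since $\sin x/x$ decreases on $(0,\pi]$,
$$\sin(x+\phi)\le(1+\phi/x)\sin x\le\tfrac32\sin x .$$
Hence $d_k^2\le9\phi^2\tau_k(1-\tau_k)$, which gives the first claim. ∎

*Proof of Theorem 2.* Let $F=hf+\nu\Omega$, $D_k=D_\psi(z_k,z_{k-1})$ and $E_k=Lh\,s_k^2D_k$. Smoothness of $f$ and $v_k-w_k=s_k(z_k-z_{k-1})$ give $hD_f(v_k,w_k)\le E_k$. By convexity of $f$ and $\Omega$,
$$\langle G_k,v-v_k\rangle\le F(v)-F(v_k)+E_k\qquad\text{for all }v\in\mathcal D. \tag{13}$$

Consider the potential
$$H_k=\langle\theta_k,z_k-v_k\rangle-\mu_k\Omega(z_k),\qquad H_0=0 .$$
Since $\theta_{k-1}=\mu_{k-1}\nabla\Omega(z_{k-1})$, we can write
$$H_{k-1}=\langle\theta_{k-1},z_k-v_{k-1}\rangle-\mu_{k-1}\Omega(z_k)+\mu_{k-1}D_k .$$
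Moreover, $z_k-v_k=\frac{\tau_{k-1}}{d_k}(v_k-v_{k-1})$ and $z_k-v_{k-1}=\frac{\tau_k}{d_k}(v_k-v_{k-1})$. The recursion for $\theta_k$ and $\mu_{k-1}\ge1$ now give
$$H_k-H_{k-1}\le I_k-\tfrac32d_k\Omega(z_k)-D_k,\qquad I_k=-\frac{\langle\theta_{k-1}+\tau_{k-1}G_k,\ v_k-v_{k-1}\rangle}{1-\tau_{k-1}} . \tag{14}$$

For $k<N$, put $b_k=\tau_k/(1-\tau_k)$. This sequence increases from $b_0=0$. Dividing the recursion for $\theta_k$ by $1-\tau_k$ shows that
$$-\frac{\theta_k}{1-\tau_k}=\sum_{j=1}^k(b_j-b_{j-1})G_j\qquad(k<N).$$
Exchanging the order of summation,
$$\sum_{k=1}^NI_k=\sum_{j=1}^{N-1}(b_j-b_{j-1})\langle G_j,v_N-v_j\rangle+\sum_{k=1}^Nb_{k-1}\langle G_k,v_{k-1}-v_k\rangle .$$
Apply (13) to every inner product. The values of $F$ cancel, because
$$\sum_{j=1}^{N-1}(b_j-b_{j-1})\big(F(v_N)-F(v_j)\big)=\sum_{k=1}^Nb_{k-1}\big(F(v_k)-F(v_{k-1})\big).$$
We have $b_ks_k^2=d_k^2/(\tau_k(1-\tau_k))$ for $k<N$. Also $s_N=d_N=1-\tau_{N-1}$, so $b_{N-1}s_N^2\le d_N$. Lemma 4 therefore gives
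$$\sum_{k=1}^NI_k\le\sum_{k=1}^{N-1}b_kE_k+b_{N-1}E_N\le\sum_{k=1}^{N-1}D_k+\tfrac19D_N .$$
Since $\tau_kv_k=\tau_{k-1}v_{k-1}+d_kz_k$, the output is the convex combination $v_N=\sum_kd_kz_k$. Summing (14) and using convexity of $\Omega$, we get
$$H_N\le-\tfrac32\Omega(v_N)-\tfrac89D_N .$$

At the last step $q_N=1$, so $\theta_N=-G_N$. The point $z_N$ maximizes $\langle\theta_N,\cdot\rangle-\frac52\Omega$, so $H_N\ge\langle G_N,v_N-\alpha'\rangle-\frac52\Omega(\alpha')$. Also,
$$\langle\nabla\Omega(v_N),v_N-\alpha'\rangle=D_\psi(\alpha',v_N)+\Omega(v_N)-\Omega(\alpha').$$
Combining the last three relations,
$$h\langle\nabla f(w_N),v_N-\alpha'\rangle\le(\tfrac52+\nu)\Omega(\alpha')-(\tfrac32+\nu)\Omega(v_N)-\nu D_\psi(\alpha',v_N)-\tfrac89D_N . \tag{15}$$

It remains to move the gradient from $w_N$ to $v_N$. The gradient of a convex $\beta$-smooth function on $\mathbb R^m$ is $\beta$-Lipschitz into the dual norm [18, Theorem 2.1.5]. By Lemma 4,
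$$\begin{aligned}
h\langle\nabla f(v_N)-\nabla f(w_N),v_N-\alpha'\rangle&\le\tfrac\rho9\|z_N-z_{N-1}\|\,\|v_N-\alpha'\|\\
&\le\tfrac{4\rho}9\|z_N-z_{N-1}\|^2+\tfrac\rho{144}\|v_N-\alpha'\|^2\\
&\le\tfrac89D_N+\tfrac1{36}\big(\Omega(v_N)+\Omega(\alpha')\big).
\end{aligned}$$
The last line uses $\|v_N-\alpha'\|^2\le2\|v_N-\alpha_0\|^2+2\|\alpha'-\alpha_0\|^2$ and strong convexity. Adding this to (15) proves (12).

For part 1, let $h^\star$ be the smallest $h\ge0$ with $\Delta_1(\alpha(h),\alpha')\le\varepsilon$. If $D=0$, then $h^\star=0$. Otherwise (12) applies at $h=(3+\nu)D/\varepsilon$ and gives the bound on $h^\star$. The divergence bound is trivial if $h^\star=0$. If $h^\star>0$, the left-hand side of (12) is nonnegative on $[0,h^\star]$ by continuity, and dividing by $\nu$ gives the claim.

For part 2, let $p_j$ be the output for $h_j=2^{-j}\cdot3r/\varepsilon$ and $N_j=\lceil5\sqrt{Lh_j}\rceil$, where $j=0,1,\dots$. Put $\omega_j=3r-\Omega(p_j)$. By (12),
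$$\Delta_1(p_j,\alpha')\le\omega_j/h_j\qquad\text{whenever }\Omega(\alpha')\le r .$$
Stop at the first $j$ with $\omega_j\ge0$. Such a $j$ exists, because eventually $N_j=1$ and $p_j\to\alpha_0$.

If $j=0$, return $p_0$. Otherwise, choose $\lambda\in[0,1]$ with $\lambda\omega_{j-1}/2+(1-\lambda)\omega_j=0$, and return $\widehat\alpha=\lambda p_{j-1}+(1-\lambda)p_j$. Convexity of $\Delta_1(\cdot,\alpha')$ gives $\Delta_1(\widehat\alpha,\alpha')\le0$, and convexity of $\Omega$ gives
$$\Omega(\widehat\alpha)\le3r-\lambda\omega_{j-1}-(1-\lambda)\omega_j=3r+(1-\lambda)\omega_j\le6r .$$
All runs with $N_j=1$ share the single gradient at $\alpha_0$. The others use at most $\sum_j10\sqrt{Lh_j}\le60\sqrt{Lr/\varepsilon}$ gradients. ∎

To check optimality, we transfer two classical examples from convex optimization (see [18, Section 2.1.2] for the first) to the offset condition. A *gradient-span method* is one whose queries and output lie in the span of the gradients already computed. When $\psi=\frac12\|\cdot\|_2^2$ and $\alpha_0=0$, all the methods above are of this type.

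**Proposition 1.** *Let $\psi=\frac12\|\cdot\|_2^2$, $\alpha_0=0$, $c\ge0$ and $N\ge1$.*

1. *For some dataset and some $\alpha'$, the output of every gradient-span method that uses $N$ gradients has $\Delta_c\ge LD/(4(N+1)^2)$.*

2. *For some dataset and some $\alpha'$, the first $N$ iterates of mirror descent with any $\eta\le1/L$, and all their convex combinations, have $\Delta_c\ge LD/(8N)$.*

*Proof.* In both examples $R_n(\alpha')=0$, so it suffices to bound $R_n$ from below.

For part 1, let $n=m=N+1$. Take the observations $(\mathbf e_1,1)$ and $(\mathbf e_i-\mathbf e_{i-1},0)$ for $2\le i\le m$, and let $\alpha'=(1,\dots,1)$. Then $L=8/m$ is a valid smoothness constant and $D=m/2$. The gradient at a point supported on the first $j$ coordinates is supported on the first $j+1$, so the last coordinate of the output is zero. Its $m$ residuals then sum to $-1$, and $R_n\ge1/m^2=LD/(4m^2)$.

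For part 2, take two observations for which $R_n(u_1,u_2)=u_1^2+(u_2-1)^2/(2N)$, and let $\alpha'=(0,1)$. Then $L=2$ and $D=1/2$. The first $N$ iterates satisfy $1-u_2\ge(1-\frac1{2N})^N\ge\frac12$, and so do their convex combinations. Hence $R_n\ge1/(8N)$. ∎

## 4 Selected Applications of the Main Results

Both applications use the updates (4) with $c=1/2$ and $\eta=1/(18L)$. In neither does the estimator depend on $\alpha'$.

### 4.1 Statistical Guarantees Along the Optimization Path

Let $g_\alpha(x)=\langle\alpha,\varphi(x)\rangle$ for a fixed feature map $\varphi$, and let $\psi$ and $\alpha_0$ be independent of the data. Put $\mathcal F_r=\{g_\alpha:\Omega(\alpha)\le r\}$.

**Theorem 3.** *Suppose that $Y$ is bounded by $M$ and that the functions in $\mathcal F_{7r}$ are bounded by $B$. Let $\widehat t\le\lceil\sqrt{42Lr/\varepsilon}\rceil$ be the stopping time of Theorem 1, part 2. Then, for every $g'\in\mathcal F_r$,*
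$$\mathbb ER(g_{\alpha_{\widehat t}})-R(g')\le c_1\,\mathbb E\,\mathfrak R_n(\mathcal F_{7r}-g',c_2)+\varepsilon,$$
*where $c_1,c_2>0$ depend only on $B$ and $M$.*

The path depends on neither $r$ nor $\varepsilon$, so one run serves all radii. The corresponding result in [1, Theorem 5] concerns the continuous-time flow, stopped at a time that depends on $g'$. It is stated with $\mathcal F_r$ in place of $\mathcal F_{7r}$. Its proof takes the stopped iterate to lie in $\mathcal F_r$, which does not follow from membership in $\mathcal B(D)$. Here Lemma 3 supplies the needed control around $\alpha_0$.

*Proof.* By Theorem 1, $g_{\alpha_{\widehat t}}$ lies in $\mathcal F_{7r}$. It satisfies the offset condition with respect to $g'$, with constant $1/4$ and error $\varepsilon$. Apply (2). ∎

### 4.2 In-Sample Prediction at a Deterministic Time

Let $Z$ be fixed and $y=y^\circ+\xi$, where the mean $y^\circ\in\mathbb R^n$ is arbitrary. Write $\mathcal L(\alpha)=\frac1n\|Z\alpha-y^\circ\|_2^2$. For $r>0$, define the offset complexity of the noise,
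$$W_r(\alpha')=\sup_{\Omega(\alpha)\le2r}\Phi(\alpha),\qquad\Phi(\alpha)=\frac2n\langle\xi,Z(\alpha-\alpha')\rangle-\frac14|\alpha-\alpha'|^2 .$$

**Theorem 4.** *Fix $r,\varepsilon>0$ and define the deterministic time $T$ by $A_T=r/(6\varepsilon)$. Then $T\le\sqrt{6Lr/\varepsilon}$. For every $\alpha'$ with $\Omega(\alpha')\le r$ and $W_r(\alpha')\le\varepsilon$,*
$$\mathcal L(\alpha_T)\le\mathcal L(\alpha')+8\varepsilon .$$

By comparison, [5, Theorem 1] bounds the best error along a path whose length scales as $1/\varepsilon$, in a well-specified model.

*Proof.* The bound on $T$ follows from $A_T\ge T^2/(36L)$. Put $x=\Omega(\alpha_T)/r$. By (6), $\Delta_{1/4}(\alpha_T,\alpha')\le\varepsilon(7-x)$.

We use the standard device of shrinking the estimator towards $\alpha'$ [19]. With $\lambda=1/\max(1,x)$, the point $\widetilde\alpha=(1-\lambda)\alpha'+\lambda\alpha_T$ has $\Omega(\widetilde\alpha)\le2r$. The function $\Phi$ is concave and vanishes at $\alpha'$, so $\lambda\Phi(\alpha_T)\le\Phi(\widetilde\alpha)\le\varepsilon$. Hence
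$$\mathcal L(\alpha_T)-\mathcal L(\alpha')=\Delta_{1/4}(\alpha_T,\alpha')+\Phi(\alpha_T)\le\varepsilon\big(7-x+\max(1,x)\big)\le8\varepsilon .\qquad∎$$

**Corollary 1.** *Let $m\ge3$, let the columns of $Z/\sqrt n$ have Euclidean norm at most $\kappa$, and let the $\xi_i$ be independent, centered and $\sigma^2$-sub-Gaussian. Take $\alpha_0=0$ and $\psi=\frac12\|\cdot\|_p^2$ with $p=1+1/\log m$. For all $b>0$ and $\delta\in(0,1)$, there is an explicit time*
$$T\le2\,(\kappa b/\sigma)^{1/2}(n\log m)^{1/4}$$
*such that, with probability at least $1-\delta$,*
$$\mathcal L(\alpha_T)\le\min_{\|\alpha'\|_1\le b}\mathcal L(\alpha')+112\,\kappa b\sigma\sqrt{\frac{\log(2m/\delta)}n}.$$

In this setting, with a well-specified model, [1, Theorem 4] allows of order $n^{1/2}$ iterations and loses a logarithmic factor in the error. The error bound was sharpened in [5]. Corollary 1 needs of order $n^{1/4}$ iterations, fixed in advance.

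*Proof.* The map $\psi$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ [20], and $|v|\le\kappa\|v\|_1\le e\kappa\|v\|_p$. We may thus take $L=2e^2\kappa^2\log m$.

Let $r=b^2/2$. If $\|\alpha'\|_1\le b$, then $\Omega(\alpha')\le r$. If also $\Omega(\alpha)\le2r$, then $\|\alpha-\alpha'\|_1\le(1+e\sqrt2)b$. By a union bound, with probability at least $1-\delta$,
$$\|Z^{\mathsf T}\xi/n\|_\infty\le\kappa\sigma\sqrt{2\log(2m/\delta)/n}.$$
On this event, $W_r(\alpha')\le\varepsilon:=14\kappa b\sigma\sqrt{\log(2m/\delta)/n}$ for all such $\alpha'$. Theorem 4 gives the error bound, together with $T^2\le6e^2\kappa^2b^2\log m/\varepsilon\le4\kappa b\sqrt{n\log m}/\sigma$. ∎

## 5 Future Directions

Theorem 1 holds at every time but needs $c<1$, while Theorem 2 reaches $c=1$ at a prescribed horizon. We do not know whether a single path, with no shrinkage towards $\alpha_0$, can attain $c=1$ at the accelerated rate for every mirror map.

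Our results concern full gradients. The proof of Theorem 2 pairs each gradient with the final iterate, so it does not carry over directly to stochastic gradients. Finally, Proposition 1 is a worst-case statement in terms of $L$ and $D$, and particular geometries or designs may allow fewer iterations.

## Appendix A. The Implicit Step in (11)

Step $k$ of (11) asks for a solution $z\in\mathcal D$ of $\mathcal T_v(z)=\zeta$, where $v=v_{k-1}$,
$$\mathcal T_v(z)=\mu_k\nabla\Omega(z)+\nu q_k\nabla\Omega\big((1-s_k)v+s_kz\big),\qquad\zeta=(1-q_k)\theta_{k-1}-q_kh\nabla f(w_k).$$

**Existence.** Let $\overline\Omega$ be the closure of $\Omega$, extended by $+\infty$ outside $\mathcal D$. It has no subgradient outside $\mathcal D$. Indeed, every vector equals $\nabla\Omega(z')$ for some $z'\in\mathcal D$, and strong convexity makes $z'$ the only minimizer of $\overline\Omega-\langle\nabla\Omega(z'),\cdot\rangle$.

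The function
$$z\mapsto\mu_k\overline\Omega(z)+\frac{\nu q_k}{s_k}\overline\Omega\big((1-s_k)v+s_kz\big)-\langle\zeta,z\rangle$$
is closed, convex and coercive, so it has a minimizer. All its terms are finite on the open set $\mathcal D$, so the subdifferential sum rule applies. The minimizer therefore lies in $\mathcal D$ and solves the equation.

**Uniqueness and continuity.** The map $\mathcal T_v$ is $\rho$-strongly monotone. If $\mathcal T_v(z)=\zeta$ and $\mathcal T_{v'}(z')=\zeta'$, it follows that
$$\rho\|z'-z\|\le\|\zeta'-\mathcal T_{v'}(z)\|_* .$$
The right-hand side vanishes at $(v',\zeta')=(v,\zeta)$ and is continuous there. So the solution is unique and depends continuously on $(v,\zeta)$. By induction on $k$, all iterates are continuous in $h$. For $h=0$, the unique solution is $z_k=v_k=\alpha_0$ for every $k$.
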